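# A Short Proof of the Orthogonal Characterization of Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note has two aims. The main one is to prove Zhou's local characterization of critical points by a short argument with no division into cases. The characterization concerns an $L$-$\perp$ selection $p$ that is continuous at $v^*$, with $u^*=p(v^*)$ either outside the support $L$ or an isolated $L$-$\perp$ point. It states that $u^*$ is critical exactly when the gradient at $u^*$ is orthogonal to $p(v)-u^*$ for all $v$ near $v^*$. The proof uses one sequence and one identity, and applies to any operator on a Hilbert space. The second aim concerns the companion principle that a local minimum point $v^*$ of $J\circ p$ yields a critical point. Examples show that continuity of $p$ at $v^*$ and $u^*\notin L$ do not suffice for it. We prove it for $C^1$ functionals under any one of three additional conditions, for instance that $p$ is Lipschitz at $v^*$.

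**Keywords.** Saddle point, $L$-$\perp$ selection, local characterization, min-orthogonal principle

**AMS subject classifications.** 58E05, 58E30, 47J05

## 1 Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and let $J:H\to\mathbb R$ be Fréchet differentiable with gradient $J'$. The zeros of $J'$ are the *critical points* of $J$, and those that are not local extrema are its *saddle points*. Fix a closed subspace $L\subset H$, the *support*, and write

$$S_{L^\perp}=\{v\in L^\perp:\|v\|=1\},\qquad \{L,v\}=\{tv+w:\ t\in\mathbb R,\ w\in L\}.$$

Nehari [7] found unstable solutions by minimizing the energy under a natural constraint. Li and Zhou [5] made this idea local by means of a *peak selection*, which assigns to $v\in S_{L^\perp}$ a local maximum point $p(v)$ of $J$ on $\{L,v\}$. Their method rests on the following result (see also [6]).

**Theorem 1.1** ([5]). *Suppose that $J\in C^1(H,\mathbb R)$ and that a peak selection $p$, defined near $v^*$, is continuous at $v^*$. If $p(v^*)\notin L$ and $v^*$ is a local minimum point of $J\circ p$, then $J'(p(v^*))=0$.*

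To reach saddle points that are not of minimax type, Zhou [10] required only that $J'(p(v))$ be orthogonal to $\{L,v\}$. His main theorem [10, Theorem 2.1] characterizes the critical points on such a selection by a second orthogonality condition. Chen and Zhou [2] developed the approach for noncooperative systems. Li, Ji and Zhou [4] later gave a double-orthogonal principle and a more general min-orthogonal framework. Recently Chen, Liu, Xie and Yi [1] studied the associated constraint for $C^2$ functionals under a negative definiteness assumption on the Hessian, which Zhou's theorem does not need.

We consider two questions.

(1) The proof in [10] treats three situations separately, according to whether $p(v^*)$ and nearby values of $p$ lie in $L$. Can one argument replace all three?

(2) Does Theorem 1.1 remain true for the more general selections, as asserted in [10, Lemma 2.5 and Theorem 2.3]?

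Section 2 answers the first question by proving Zhou's theorem under its original hypotheses, with no auxiliary results. Section 3, which that proof does not use, shows that the answer to the second is no and gives conditions under which it becomes yes.

Statement numbers from [10] refer to its preprint version. Our comparison is with the proof given there, which is the simplest earlier one we know. We have not been able to examine the proofs in [4].

## 2 The Local Characterization of Saddle Points

As noted in [10, Remark 2.1], the theorem does not depend on a variational structure. So let $A:H\to H$ be an arbitrary mapping. Critical points correspond to $A=J'$. The two definitions below are Zhou's.

**Definition 2.1.** A *local $L$-$\perp$ selection* of $A$ at $v^*\in S_{L^\perp}$ is a mapping $p$, defined on a neighborhood of $v^*$ in $S_{L^\perp}$, such that

$$p(v)\in\{L,v\}\qquad\text{and}\qquad A(p(v))\perp\{L,v\}$$

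for every $v$ in that neighborhood.

**Definition 2.2.** A point $u^*=p(v^*)\in L$ is an *isolated $L$-$\perp$ point* if it has a neighborhood $U$ in $H$, and $v^*$ has a neighborhood $V$ in $S_{L^\perp}$, such that $U\cap L\cap p(V)=\{u^*\}$.

**Theorem 2.1** (Zhou [10]). *Let $p$ be a local $L$-$\perp$ selection of $A$ at $v^*$ that is continuous at $v^*$. Suppose that $u^*=p(v^*)$ either lies outside $L$ or is an isolated $L$-$\perp$ point. Then $A(u^*)=0$ if and only if*

$$A(u^*)\perp p(v)-u^*\qquad\text{for all } v\in S_{L^\perp}\text{ near } v^*. \tag{2.1}$$

**Proof.** Necessity is clear. Assume (2.1) and suppose that $g=A(u^*)\ne0$. Since $g\perp\{L,v^*\}$, the vectors

$$v_n=\frac{v^*+g/n}{\|v^*+g/n\|}$$

lie in $S_{L^\perp}$, tend to $v^*$, and satisfy $\langle g,v_n\rangle>0$. For large $n$ write $p(v_n)=t_nv_n+w_n$ with $w_n\in L$. As $g$ is orthogonal to $w_n$ and $u^*$,

$$0=\langle g,\,p(v_n)-u^*\rangle=t_n\langle g,v_n\rangle. \tag{2.2}$$

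Hence $t_n=0$, that is, $p(v_n)\in L$. Also $p(v_n)\neq u^*$, because $A(p(v_n))$ is orthogonal to $v_n$ and $A(u^*)$ is not. But $p(v_n)\to u^*$ and $L$ is closed. So $u^*$ lies in $L$ and is not isolated, contrary to the hypothesis. ∎

**Remark 2.1.** The proof in [10] is also elementary, and we keep some of its ingredients. The normalized variation in the gradient direction comes from the descent arguments of [5, 10]. The observation that $p(v)=u^*$ forces $A(u^*)\perp v$ is used in [10].

The simplification lies in the order of the reasoning. The original proof starts from the alternatives in the hypothesis and follows each of them along an arbitrary direction of $L^\perp$. It keeps the coefficient of $v$ away from zero when $u^*\notin L$, and splits again on whether that coefficient vanishes when $u^*\in L$. Here (2.2) forces the coefficient to vanish, and the resulting sequence in $L\setminus\{u^*\}$ refutes both alternatives at once. The three cases disappear, and so does the passage from a neighborhood on the sphere to all of $L^\perp$.

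**Remark 2.2.** Continuity is used only in the final limit, so the proof also gives a test at a single vector. Let $p$ be any local $L$-$\perp$ selection, and put $u^*=p(v^*)$ and $g=A(u^*)$. Let $v=(v^*+sg)/\|v^*+sg\|$ for one $s>0$ such that $p(v)$ is defined and is not in $L\setminus\{u^*\}$. Then $g=0$ if and only if $g\perp p(v)-u^*$. Indeed, if $g\neq0$ and $g\perp p(v)-u^*$, the argument above puts $p(v)$ in $L\setminus\{u^*\}$.

**Example 2.1.** Neither isolation nor continuity can be omitted from Theorem 2.1. Let $H=\mathbb R^3$, let $L$ be the $z$-axis, and take

$$J(x,y,z)=y-z\sin x,\qquad J'(x,y,z)=(-z\cos x,\ 1,\ -\sin x).$$

This functional has no critical point. For $v=(\cos\theta,\sin\theta,0)$ near $v^*=(1,0,0)$, put $p(v)=(0,0,\tan\theta)$. Then $J'(p(v))=(-\tan\theta,1,0)\perp\{L,v\}$, so $p$ is a continuous $L$-$\perp$ selection. Condition (2.1) holds because $J'(u^*)=(0,1,0)$. Only isolation fails.

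Now change the single value $p(v^*)$ to $(\pi,0,0)$. The gradient there is again $(0,1,0)$, so $p$ remains an $L$-$\perp$ selection satisfying (2.1). This time $u^*\notin L$, and only continuity fails.

## 3 Regularity of the Selection and the Min-Orthogonal Principle

From now on $A=J'$ with $J\in C^1(H,\mathbb R)$. Lemma 2.5 and Theorem 2.3 of [10] assert, in particular, that $u^*=p(v^*)$ is critical whenever

$$p\text{ is continuous at }v^*,\qquad u^*\notin L,\qquad v^*\text{ is a local minimum point of }J\circ p. \tag{3.1}$$

In passing from (2.11) to (2.12) in [10], a remainder $o(\|p(v(s))-p(v)\|)$ is absorbed into a term of order $s$. Continuity does not justify this step, and the assertion itself is false.

**Example 3.1.** Let $H=\mathbb R^2\oplus L$, $v^*=(1,0,0)$ and

$$J(x,y,w)=\tfrac12\,y\,(x^2+y^2-3)+f(w),\qquad f\in C^1(L,\mathbb R).$$

Choose a critical point $w(y)$ of $f$ for each small $y$. For $v=(x,y,0)\in S_{L^\perp}$ near $v^*$, set $p(v)=(x,y,w(y))$. Since $x^2+y^2=1$,

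$$J'(p(v))=(xy,\,-x^2,\,0)\perp\{L,v\},\qquad J(p(v))=f(w(y))-y.$$

Thus $p$ is a local $L$-$\perp$ selection with $u^*\notin L$ and $J'(u^*)=(0,-1,0)\ne0$. Each of the following choices satisfies (3.1), with a strict local minimum.

(a) *A $C^\infty$ functional on $\mathbb R^3$.* Take $L=\mathbb R$ and $f(w)=e^{-1/w^2}\sin^2(1/w)$, with $f(0)=0$. For $n\ge1$, let $w_n$ maximize $f$ between its zeros $1/((n+1)\pi)$ and $1/(n\pi)$. Then $f'(w_n)=0$, $f(w_n)>0$, $w_n\to0$ and $f(w_n)\to0$.

Put $w(0)=0$. For $0<|y|<f(w_1)$, put $w(y)=w_n$, where $n$ is the largest index with $f(w_n)>|y|$. This index is at least $N$ once $|y|<f(w_N)$, so $p$ is continuous at $v^*$. For $y\neq0$ we have $J(p(v))>|y|-y\ge0=J(u^*)$.

(b) *A selection continuous on a whole neighborhood.* Take $L=L^2(-1,1)$ and

$$f(w)=\int_{-1}^1\sin^2\frac{\pi w(\xi)}2\,d\xi .$$

The function $\sin^2(\pi t/2)$ has a bounded second derivative, so $f$ is differentiable with Lipschitz gradient $f'(w)=\frac\pi2\sin(\pi w)$. Every indicator function is therefore a critical point of $f$.

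For $|y|<\frac12$, let $w(y)$ be the indicator function of $(-1,\,y+y^2)$. Then $\|w(y)-w(y')\|^2\le2|y-y'|$, so $p$ is Hölder continuous with exponent $\frac12$ near $v^*$. Moreover $J(p(v))=1+y^2$.

Example (b) uses the phenomenon discovered by Whitney [9], that a function need not be constant along an arc of critical points. See Kupka [3] for the failure of the Morse–Sard theorem in infinite dimensions.

**Theorem 3.1.** *Let $J\in C^1(H,\mathbb R)$, and let $p$ be a local $L$-$\perp$ selection of $J'$ at $v^*$ satisfying (3.1). Then $J'(u^*)=0$, provided one of the following holds:*

*(i) $\|p(v)-u^*\|=O(\|v-v^*\|)$ as $v\to v^*$;*

*(ii) $J'$ is Lipschitz near $u^*$, and $\|p(v)-u^*\|=o(\|v-v^*\|^{1/2})$ as $v\to v^*$;*

*(iii) $u^*$ is a local maximum point of $J$ on $\{L,v^*\}$.*

**Proof.** Suppose that $g=J'(u^*)\ne0$. Put $t=\langle u^*,v^*\rangle$, which is nonzero because $u^*\notin L$. For small $s>0$ write

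$$v_s=\frac{v^*-stg}{\|v^*-stg\|}\in S_{L^\perp},\qquad p(v_s)=\tau_s(v^*-stg)+w_s,\quad w_s\in L.$$

Then $\|v_s-v^*\|=O(s)$ and $\tau_s=\langle p(v_s),v^*\rangle\to t$. The point $q_s=\tau_sv^*+w_s$ is the orthogonal projection of $p(v_s)$ onto $\{L,v^*\}$, so

$$\|q_s-u^*\|\le\|p(v_s)-u^*\|\to0.$$

By the mean value theorem there are points $\xi_s\to u^*$ with

$$J(p(v_s))-J(q_s)=-st\tau_s\langle J'(\xi_s),g\rangle=-st^2\|g\|^2+o(s). \tag{3.2}$$

Since $g\perp q_s-u^*$, the difference $J(q_s)-J(u^*)$ is $o(\|q_s-u^*\|)=o(s)$ under (i), and is $O(\|q_s-u^*\|^2)=o(s)$ under (ii). Under (iii) it is nonpositive for small $s$. Adding this difference to (3.2) gives $J(p(v_s))<J(u^*)$ for small $s$, which contradicts (3.1). ∎

**Remark 3.1.** Case (iii) contains Theorem 1.1, and the comparison of $p(v_s)$ with $q_s$ is the device used by Szulkin and Weth [8]. Case (i) is what the argument of [10] proves once its remainder is controlled. As we recall, a condition of Lipschitz type on $p$ also appears in [4]. We claim no novelty for these two cases. Example 3.1(b) shows that $o$ cannot be replaced by $O$ in (ii).

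Finally, Theorem 3.1 differs from Theorem 2.1 in that isolation cannot replace the condition $u^*\notin L$. Take $H=\mathbb R^2$, $L=\{0\}$ and $J(x,y)=y-x^2/2$. For $v=(\cos\theta,\sin\theta)$ near $v^*=(1,0)$, the mapping $p(v)=(\sin\theta/\cos^2\theta)\,v$ is a smooth peak selection, and $J(p(v))=\frac12\tan^2\theta$ is least at $v^*$. The point $u^*=0$ is an isolated $L$-$\perp$ point and (i)–(iii) all hold, yet $J'(u^*)=(0,1)$.
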